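# Minimax rates for detecting and measuring confounding in generalized linear models with dense random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Overdispersed $z$-statistics in a differential expression study may reflect unmeasured confounding, or small direct effects on many genes. This paper determines when the two can be told apart. We study a two-group generalized linear model with bounded natural parameters, order $n$ samples, $p$ outcomes and at most $r$ latent confounders, where $r$ is fixed and $p\to\infty$ at most polynomially in $n$. The confounders may be arbitrarily weak, provided that their loadings are delocalized and their imbalance is bounded. The direct effects are random, of order $n^{-1/2}$ and without a preferred direction, and they need not be sparse. The target is the inflation $\Delta$, which is $n$ times the mean squared confounding bias.

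Fix any small $c>0$. For $n^{1/2+c}\le p\le n^{1-c}$, the smallest inflation that can be detected beyond chance imbalance is of order $n^{1/4}p^{-1/2}$. For $p\le n^{1-c}$, the minimax error of estimating $\Delta$, relative to $1+\Delta$, is of order $\min\{1,n^{r/(2r+1)}p^{-1/2}\}$. Consistent estimation is possible if and only if $p\gg n^{2r/(2r+1)}$. Both rates are polynomially smaller than the level $(n/p)^{1/2}$ at which principal components begin to see a confounder. The lower bounds hold in every regular one-parameter exponential family. We also obtain asymptotic false discovery control in this model, and show that the same thresholds limit the discoveries of any valid procedure.

## 1 Introduction

The usual check on a differential expression analysis is a histogram of its $z$-statistics. If the histogram is wider than the standard normal density, the analyst suspects confounding. The common responses are to add surrogate variables (Leek and Storey, 2007) or to widen the null distribution (Devlin and Roeder, 1999; Efron, 2004). This reasoning presumes that few genes respond to the condition. When many genes respond slightly, the same histogram arises without any confounding, and widening the null discards real signal.

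Du, Wasserman and Roeder (2025) developed confounder adjustment for multivariate generalized linear models under arbitrary confounding mechanisms. Their theory assumes sparse direct effects and pervasive factors. In their lupus study, the spread of the $z$-statistics is used both to tune the method and to assess it. They list hypothesis testing for confounding effects, and a guarantee for the false discovery rate (FDR), as open problems. Other work on this model also assumes pervasive factors (Ouyang et al., 2024, 2026; Lee and Ning, 2025).

For linear models, tests for confounding were given by Wang et al. (2017) and by McKennan and Nicolae (2019). The latter allow much weaker factors, but need $p>n$, sparse effects, and factors that can be estimated consistently. Gerard and Stephens (2020) model dense effects after estimating the factors. An approach that first estimates the factors has a blind spot. A confounder that shifts every $z$-statistic by a constant has loadings of order $n^{-1/2}$, and adds a spike of order $p/n$ to the covariance matrix. When $p\ll n$, as in cell-level studies, this is far below the spectral threshold $(p/n)^{1/2}$ (Baik et al., 2005; Onatski et al., 2013).

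We show that such confounders can nevertheless be detected and measured, and we find the optimal rates. Under the assumptions of Section 2, and for $n^{1/2+c}\le p\le n^{1-c}$, the results are as follows.

| Task | Resolution for $\Delta$ | Resolution is of order one at |
|---|---|---|
| Detect confounding (Theorems 4 and 6) | $n^{1/4}p^{-1/2}$ | $p=n^{1/2}$ |
| Measure it (Theorems 3 and 4) | $1\wedge n^{r/(2r+1)}p^{-1/2}$ | $p=n^{2r/(2r+1)}$ |
| See it in the sample spectrum (known, Gaussian case) | $n^{1/2}p^{-1/2}$ | $p=n$ |

The number of confounders thus enters the exponent. One confounder can be measured when $p\gg n^{2/3}$, two when $p\gg n^{4/5}$, and so on. Below the threshold the failure is complete: data whose excess dispersion is entirely due to confounding cannot be distinguished from data in which 99% of it is due to direct effects.

Several ideas come from earlier work.

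- LD score regression separates confounding from polygenic signal by comparing test statistics with a reference covariance (Bulik-Sullivan et al., 2015).
- Janzing and Schölkopf (2018) detect confounding from the spectral measure of a regression vector, in a linear model with many causes and one outcome. Liu and Chan (2018) use the first moment of that measure, and Rendsburg et al. (2022) give a consistent estimator in proportional dimensions.
- Bounding the bias by residual covariance times imbalance is a device of sensitivity analysis (Zheng et al., 2022).
- Kong and Valiant (2018) estimate explained variance from sublinear samples through unbiased estimates of such spectral moments. This is the closest precedent for our estimator. Related limits for Gaussian regression appear in Ingster et al. (2010) and Verzelen and Gassiat (2018).
- Moment matching is a classical route to lower bounds (Lepski et al., 1999; Wu and Yang, 2020).

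The main technical difficulty is the lower bound for estimation. The two hypotheses can each be far from the model without latent factors, so the usual second-moment comparison with that model fails. We approximate both marginal likelihoods by Gaussian integrals, which is possible because the log-likelihood is linear in the data (compare Holland, 1990). We then join the hypotheses by a path along which the marginal score has small variance.

**Organization and Notation.** Section 2 describes the model. Section 3 treats estimation and states the lower bound. Section 4 treats testing and false discovery control. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_S$ for the projection onto a subspace or column space $S$, and $P^\perp=I-P$. The letter $K$ denotes constants that may change from line to line. We write $X=O_*(a)$ if $(\mathbb E|X|^k)^{1/k}=O(a)$ for every fixed $k$. A tilde, as in $\tilde O$ or $\tilde O_{\mathbb P}$, allows an additional power of $\log n$. Asymptotic statements are uniform over the model class.

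## 2 Modeling confounding and dense effects

### 2.1 Generalized linear model with hidden confounders

We observe $n$ cases ($x_i=1$) and $2n$ controls ($x_i=0$). The latent vectors $z_i\in\mathbb R^r$ are independent, with $z_i\sim G_{x_i}$. Given these and the direct effects $b\in\mathbb R^p$, the outcomes $y_{ij}$ are independent, with density $\exp\{y\theta_{ij}-A(\theta_{ij})\}$ relative to a base measure, where

$$\theta_{ij}=a_j+x_ib_j+\gamma_j^\top z_i .$$

The family is known, regular and nondegenerate. The intercepts $a_j$, the loading matrix $\Gamma\in\mathbb R^{p\times r}$ and the laws $G_0,G_1$ are unknown.

Fix $r\ge1$, $C>1$, $\kappa>0$, and a nondegenerate compact interval $\mathcal R$ inside the natural parameter space. We let $n,p\to\infty$ with $p\le n^C$. Let $\mathcal C$ be the class of models that satisfy the following assumptions.

**Assumption 1 (Natural parameters).** Almost surely, $\theta_{ij}\in\mathcal R$ for all $i,j$.

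**Assumption 2 (Latent vectors).** Almost surely, $\|z_i\|\le\log n$. The law $G_0$ has mean zero and covariance $I_r$. The law $G_1$ has mean $D$ with $\|D\|\le\kappa$, and covariance at most $CI_r$.

**Assumption 3 (Loadings).** $\max_j(P_\Gamma)_{jj}\le(\log n)^2/p$.

**Assumption 4 (Direct effects).** The vector $b$ is independent of the latent vectors, $n\,\mathbb E[bb^\top]\preceq CI_p$, and $\sqrt n\|b\|_\infty\le\log n$.

The bound on $D$ is an overlap condition: it limits the imbalance in units of within-group standard deviation. Assumption 3 concerns only the column space of $\Gamma$. The singular values are unrestricted, so pervasive, weak and absent factors may occur together, and $r$ is only an upper bound.

Some condition on $b$ is needed, since a shift of $G_1$ can be absorbed into $b$. Assumption 4 says that the direct effects favor no direction, and in particular do not favor the loadings. It holds for $b=0$, and for effects with arbitrary magnitudes up to $(C/n)^{1/2}$ and independent random signs.

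### 2.2 The inflation due to confounding

Half of the controls are compared with the cases, and the other half form a *reference sample*. Let $\bar D$ be the difference between the mean latent vectors of the cases and of the comparison controls. The mean natural parameters of these groups differ by $b+\Gamma\bar D$. Define

$$u=\sqrt n\,\Gamma\bar D,\qquad \Delta=\|u\|^2/p,\qquad \Delta^*=n\|\Gamma D\|^2/p .$$

Thus $u_j$ is the bias of gene $j$ on the scale of a standard error. The inflation $\Delta$ is its mean square, and $\Delta^*$ is the population version. They differ only through chance imbalance:

$$\Delta^{1/2}=(\Delta^*)^{1/2}+O_{\mathbb P}(\|\Gamma\|/\sqrt p).\tag{1}$$

Fix $0<c<1/(4r+2)$, as small as desired, and set

$$\bar p=p\wedge n^{1-c},\qquad \delta_L=n^{L/(2L+2)}\,\bar p^{-1/2}.$$

The rate for testing will be $\delta_1$ and the rate for estimation will be $\delta_{2r}$.

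## 3 Estimation

Let $q=\lfloor\bar p/2\rfloor$ and $\sigma=(n/q)^{1/2}$. Let $\tilde A$ be the twice continuously differentiable function that equals $A$ on $\mathcal R$ and is quadratic on each side of $\mathcal R$. To *fit* a model means to minimize $\sum\{\tilde A(\theta)-y\theta\}$ over it.

**Algorithm 1 (Estimation of the inflation).** Draw disjoint sets $J,J'$ of $q$ genes at random. Split the reference sample into a pilot fold and folds $0,\dots,2r$, each of size $m=2\lfloor n/(4r+4)\rfloor$.

1. **Pilot.** On the pilot fold and the genes in $J'$, fit $\mathbf 1\hat a^\top+U\hat\Gamma^\top$, normalized by $U^\top\mathbf 1=0$ and $U^\top U=mI_r$. With $U$ fixed, fit $(\hat a_j,\hat\gamma_j)$ for each $j\notin J'$. For each sample $i$ outside the pilot fold, fit $\hat a+\hat\Gamma\hat v_i$ on $J'$ subject to $\|\hat v_i\|\le4\log n$. For $j\notin J'$, let $\hat\theta_{ij}$ be the point of $\mathcal R$ nearest to $\hat a_j+\hat\gamma_j^\top\hat v_i$.

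2. **Working responses.** Set $e_{ij}=\{y_{ij}-A'(\hat\theta_{ij})\}/A''(\hat\theta_{ij})$ and $\tilde y_{ij}=\hat\theta_{ij}+e_{ij}$. Let $t_j$ be $\sqrt n$ times the difference between the means of $\tilde y_{ij}$ over cases and over comparison controls. Restrict all vectors to $J$, and set $\tau=t/\sqrt q$.

3. **Reference covariances.** Divide fold $k$ into disjoint pairs $(i,i')$. Let $\hat M_k$ be the average over these pairs of
$$\tfrac12\sigma^2\big\{(\tilde y_i-\tilde y_{i'})(\tilde y_i-\tilde y_{i'})^\top-\operatorname{diag}(e_{ij}^2+e_{i'j}^2)_{j\in J}\big\}.$$

4. **Moments.** Let $P$ project onto the $r$ leading eigenvectors of $\hat M_0$. Set $\hat m_0=\|P^\perp\tau\|^2$ and
$$\hat m_k=\tau^\top P^\perp\hat M_1P^\perp\hat M_2\cdots\hat M_kP^\perp\tau,\qquad 1\le k\le 2r.$$

5. **Output.** Return
$$\hat\Delta=\|\tau\|^2-\min\Big\{\sum_{k,l=0}^r\phi_k\phi_l\,\delta_{2r}^{-k-l}\,\hat m_{k+l}\ :\ \phi_0=1,\ \max_k|\phi_k|\le2^r\Big\}.$$

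### 3.1 Estimation of natural parameters

The pilot serves only to linearize the model, so it does not have to recover weak factors. Its construction follows the joint likelihood analysis and the refinement by splitting of Chen and Li (2022, 2024).

**Proposition 1 (Estimation error of $\hat\theta$).** *Under Assumptions 1–4, let $p\ge n^{1/2+c}$. With probability tending to one over $J$, $J'$ and the pilot fold, every other sample $i$ satisfies*

$$\max_{j\notin J'}|\hat\theta_{ij}-\theta_{ij}|=\tilde O_*(q^{-1/2}),$$

*conditionally on and uniformly in $(z_i,b)$.*

### 3.2 Estimation of spectral moments

**Proposition 2 (Estimation error of $\hat m_k$).** *Under the conditions of Proposition 1, let $M$ be the conditional mean of $\hat M_k$ given $J$, $J'$ and the pilot fold. There is a matrix $F\in\mathbb R^{q\times r}$, determined by the same information, with the following properties.*

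1. $\|M-FF^\top\|=\tilde O_{\mathbb P}(\delta_1^4)$ *and* $\|F\bar D\|^2=\Delta+\tilde O_{\mathbb P}\{(1+\Delta)\delta_1^2\}$.
2. $\tau=F\bar D+g+h$, *where the second moment matrix of $g$, given $J$, $J'$ and the reference sample, is at most $KI/q$, and* $\|h\|=\tilde O_{\mathbb P}(\delta_1^2)$. *If $G_0=G_1$, then* $\|h\|=\tilde O_{\mathbb P}(q^{-1/2})$.
3. $\|P^\perp F\|^2=O_{\mathbb P}(\sigma)$ *and* $\|\hat M_0\|/n=\{1+o_{\mathbb P}(1)\}\|\Gamma\|^2/p+o_{\mathbb P}(\delta_1)$.
4. *For $1\le k\le2r$,* $\ \hat m_k=\tau^\top(P^\perp MP^\perp)^k\tau+O_{\mathbb P}\{(1+\Delta)\sigma^kq^{-1/2}\}$.

This proposition explains the rate. Consider the spectral measure of $\tau$ with respect to $M$. Direct effects and noise form a cluster at zero, and the confounders contribute at most $r$ further atoms. The locations and masses of these atoms are determined by $2r$ moments. Separating atoms larger than $\delta$ from zero costs an error of order $(\sigma/\delta)^{2r}q^{-1/2}$. By overlap, the confounders' atoms below $\delta$ have mass $O(\delta)$. The two errors balance at $\delta\asymp\delta_{2r}$.

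### 3.3 Estimation of the inflation

**Theorem 3 (Estimation error of $\hat\Delta$).** *Under Assumptions 1–4, if $\delta_{2r}\le1$, then*

$$\frac{|\hat\Delta-\Delta|}{1+\Delta}=O_{\mathbb P}(\delta_{2r})=O_{\mathbb P}\Big(\frac{n^{r/(2r+1)}}{\sqrt{p\wedge n^{1-c}}}\Big).$$

The next theorem supplies all of our lower bounds. It applies to any procedure that uses the full data matrix.

**Theorem 4 (Indistinguishability of confounding and direct effects).** *Let $L\in\{1,2r\}$, $\pi\in(0,1)$ and $p\le n^{1-c}$. Let $\Delta_0\in(0,C]$, possibly depending on $n$. For large $n$ there are two priors $\Pi_0,\Pi_1$ on $\mathcal C$ with the following properties.*

1. *Under $\Pi_1$, $b=0$, and $\Delta/\Delta_0$ and $\Delta^*/\Delta_0$ tend to one in probability.*
2. *Under $\Pi_0$, the $b_j$ are independent centered truncated normal variables with common variance at least $(1-\pi)\Delta_0/n$, and $\mathbb P(\Delta\le\pi\Delta_0)\to1$. If $L=1$, then also $\Gamma=0$ and $G_0=G_1$.*
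3. *The total variation distance between the two marginal laws of the data is at most*
$$K(\Delta_0/\delta_L)^{L+1}+o(1),$$
*where $K$ does not depend on $n$, $p$ or $\Delta_0$.*

These priors are ordinary random effects models. Up to truncation, their effects, loadings and latent vectors are independent and normal.

Take $L=2r$ and $\pi=1/2$, and let $\Delta_0$ be a multiple of $\delta_{2r}\wedge1$ small enough that the distance is at most $1/4$. Every test between the priors then has an error probability of at least $3/8$. Together with Theorem 3, this proves the following.

**Corollary 5 (Minimax rate).** *If $p\le n^{1-c}$, there is $c_1>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\Delta}\ \sup_{\mathcal C}\ \mathbb P\Big\{\frac{|\check\Delta-\Delta|}{1+\Delta}\ge c_1(\delta_{2r}\wedge1)\Big\}\ge\frac13 .$$

*Hence $\delta_{2r}\wedge1$ is the minimax rate in this range. For any $p\to\infty$ with $p\le n^C$, an estimator that is uniformly consistent in this loss exists if and only if $p/n^{2r/(2r+1)}\to\infty$.*

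## 4 Inference

### 4.1 Testing for confounding effects

One moment suffices for a one-sided bound. Define

$$\hat\Delta^+=\|P\tau\|^2+\kappa\,(\hat m_1\vee0)^{1/2}.$$

The second term asks whether the case–control signature $\tau$ is also a direction of excess variation among controls. By overlap, this must be so if a confounder produced the signature.

**Theorem 6 (Upper confidence bound and test).** *Under Assumptions 1–4, let $p\ge n^{1/2+c}$.*

1. $\Delta\le\hat\Delta^++O_{\mathbb P}\{(1+\Delta)\delta_1\}$.
2. *If $G_0=G_1$, then* $\hat\Delta^+=\Delta+O_{\mathbb P}(\delta_1)$.
3. *For each $\alpha\in(0,1)$ there is a constant $K_\alpha$ such that rejecting when $\hat\Delta^+>K_\alpha(\delta_1+\|\hat M_0\|/n)$ gives a test of $G_0=G_1$ with asymptotic level at most $\alpha$. Its power tends to one whenever* $\Delta^*\gg\delta_1+\|\Gamma\|^2/p$.

The term $\|\Gamma\|^2/p$ is the size of chance imbalance in (1), which is present even when the latent vectors are observed. The term $\delta_1$ is the price of not observing them, and it cannot be improved when $p\le n^{1-c}$. Indeed, by Theorem 4 with $L=1$, no test has worst-case power asymptotically above its level against bounded inflation of size $o(\delta_1)$. In that construction $\|\Gamma\|^2/p=O(\Delta_0/n)$ is negligible.

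### 4.2 Simultaneous inference

We now test $H_{0j}:b_j=0$ for all genes. Steps 1–2 of Algorithm 1 give $t_j$ for $j\notin J'$, and exchanging $J$ and $J'$ gives the rest. Set $s_j^2=n^{-1}\sum_i1/A''(\hat\theta_{ij})$, summing over cases and comparison controls. For a statistic $\check\Delta$ and a constant $\eta>0$, define

$$\hat\omega=\Big(\frac{\check\Delta\vee0}{\min_js_j^2}\Big)^{1/3},\qquad \tilde p_j=2\Phi(-|t_j|/s_j)+2\hat\omega+\eta .$$

**Proposition 7 (Simultaneous inference).** *Under Assumptions 1–4, suppose either that $p\ge n^{1/2+c}$ and $\check\Delta=\hat\Delta^+$, or that $p\gg n^{2r/(2r+1)}$ and $\check\Delta=\hat\Delta$. Apply the Benjamini–Hochberg procedure at level $\alpha$ to $\tilde p_1,\dots,\tilde p_p$.*

1. *The false discovery proportion is at most $\alpha$ with probability tending to one.*
2. *For every $c_0>0$ there are $\eta_0,\Delta_1,c_1>0$ with the following property. If $\eta\le\eta_0$, then outside an event of vanishing probability, at least $c_1p$ genes are rejected whenever $\check\Delta\le\Delta_1$ and at least $c_0p$ genes have $\sqrt n|b_j|\ge c_0$.*

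Theorem 4 with $\Delta_0=1$ gives a converse. Under $\Pi_1$ all null hypotheses are true, so the FDR equals the probability of any rejection. Consider a procedure whose FDR is at most $\alpha+o(1)$ over $\mathcal C$.

- If $p\ll n^{2r/(2r+1)}$, then under $\Pi_0$ it makes no discovery with probability at least $1-\alpha-o(1)$. This is so although every gene has an effect and the inflation is an arbitrarily small constant.
- If $p\ll\sqrt n$, the same holds when there are no latent factors at all.

Under the same priors, with $\pi$ small, the procedure of Proposition 7 discovers a positive fraction of the genes once $p\gg n^{2r/(2r+1)}$ or $p\ge n^{1/2+c}$, respectively.

## 5 Discussion

Detecting confounding, measuring it and seeing it in the sample spectrum require different numbers of outcomes. The first two are possible earlier because a confounder that matters also appears in the test statistics, which show where to look in the reference covariance.

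The results have limitations. We treat two groups without other measured covariates, and we use canonical links. Assumption 4 allows dense effects but excludes large ones, so it complements the sparsity assumption of Du et al. (2025) without containing it. The rates are proved optimal only for $p\le n^{1-c}$, and the test is analyzed only for $p\ge n^{1/2+c}$. The pilot is defined through a global minimizer of a nonconvex loss. Finally, the constant $K_\alpha$ is not explicit and the correction in Proposition 7 is conservative, so practical calibration remains to be developed.

---

# Appendix

Appendix A proves Propositions 1 and 2. Appendix B proves Theorems 3 and 6 and Proposition 7. Appendix C proves Theorem 4.

Outcomes with natural parameter in $\mathcal R$ are uniformly sub-exponential. For a vector $\xi$ of independent centered variables of this kind, and fixed $v$ and $S$, we use the bounds of Whittle (1960):

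$$v^\top\xi=O_*(\|v\|),\qquad \xi^\top S\xi-\mathbb E\xi^\top S\xi=O_*(\|S\|_F).\tag{2}$$

## A Estimation of natural parameters and moments

### A.1 Proof of Proposition 1

Let $V$ be an orthonormal basis of the column space of $\Gamma$. Assumption 3 gives $\mathbb E\|(p/q)V_J^\top V_J-I\|_F^2\le r(\log n)^2/q$, and the same holds for $J'$. Hence, uniformly over $v$ in that space,

$$\frac{\|v_J\|^2}{q}=\{1+\tilde O_{\mathbb P}(q^{-1/2})\}\frac{\|v\|^2}{p},\qquad \|v\|_\infty^2\le\frac{2(\log n)^2}{q}\|v_{J'}\|^2,\tag{A.1}$$

the second statement holding with probability tending to one.

The function $\tilde A''$ is bounded above and away from zero. Let $\varepsilon=y-A'(\theta)$, and let $\hat\theta$ be fitted over a set that contains $\theta^\circ$. Comparing the two losses gives

$$\|\hat\theta-\theta\|^2\le K\|\theta^\circ-\theta\|^2+K|\langle\varepsilon,\hat\theta-\theta^\circ\rangle|.\tag{A.2}$$

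If the set lies in a translate of a subspace $S$, it follows that

$$\|\hat\theta-\theta\|\le K\|\theta^\circ-\theta\|+K\|P_S\varepsilon\|.\tag{A.3}$$

Let $Z$ be the latent matrix of the pilot fold, $\bar z$ its mean and $Z_c$ its centered version. Put $S=\operatorname{span}(\mathbf 1,U)$. The projection onto $S$ of the true parameter vector of gene $j$ is $a_j^*\mathbf 1+U\gamma_j^*$, where

$$a_j^*=a_j+\bar z^\top\gamma_j,\qquad \gamma_j^*=U^\top Z\gamma_j/m .$$

The bounds in Parts (1) and (2) hold with probability tending to one, as does $Z_c^\top Z_c\succeq mI/4$.

**Part (1) Genes in $J'$.** The error matrix has rank at most $2r+2$, and by Lemma A.1 the noise matrix has norm $O_*(\sqrt n)$. By (A.2) with $\theta^\circ=\theta$, the error has Frobenius norm $\tilde O(\sqrt n)$. Projecting it onto $S$ and its complement gives

$$\sum_{j\in J'}\big(|\hat a_j-a_j^*|^2+\|\hat\gamma_j-\gamma_j^*\|^2\big)=\tilde O(1),\qquad \|P_S^\perp Z\Gamma_{J'}^\top\|_F=\tilde O(\sqrt n).\tag{A.4}$$

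**Part (2) Other genes.** Each row of $P_S^\perp Z\Gamma^\top$ lies in the column space of $\Gamma$. By (A.1) and (A.4), $\max_j\|P_S^\perp Z\gamma_j\|=\tilde O(\sqrt{n/q})$. For $j\notin J'$, the noise $\varepsilon_j$ is independent of $S$ given $Z$. Since $p\le n^C$, a union bound gives $\max_{j\notin J'}\|P_S\varepsilon_j\|=\tilde O(1)$. By (A.3),

$$\max_{j\notin J'}\big(|\hat a_j-a_j^*|+\|\hat\gamma_j-\gamma_j^*\|\big)=\tilde O(q^{-1/2}).\tag{A.5}$$

**Part (3) A new sample.** Put $w=Z_c(Z_c^\top Z_c)^{-1}(z_i-\bar z)$ and $v^\circ=U^\top w$. Then $\|v^\circ\|\le\sqrt m\|w\|\le4\log n$, so $v^\circ$ is feasible. Moreover,

$$a_j^*+\gamma_j^{*\top}v^\circ=a_j+\gamma_j^\top z_i-w^\top P_S^\perp Z\gamma_j .$$

By (A.4) and $\|b_{J'}\|\le\log n$, the vector $\hat a+\hat\Gamma v^\circ$ is within $\tilde O(1)$ of $\theta_i$ on $J'$. By (A.3) and (2), the fitted vector is within $\tilde O_*(1)$ of $\theta_i$ there.

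Now $a^*+\Gamma^*\hat v_i-a-\Gamma z_i$ lies in the column space of $\Gamma$, and by (A.4) its norm on $J'$ is $\tilde O_*(1)$. By (A.1), its largest entry is $\tilde O_*(q^{-1/2})$. The result follows from (A.5) and the bound on $\|b\|_\infty$, since moving to the nearest point of $\mathcal R$ cannot increase the error. ∎

### A.2 Proof of Proposition 2

Condition on $J$, $J'$ and the pilot fold, in the event of Proposition 1. Note that $\delta_1^2\asymp\sigma/\sqrt q\ge q^{-1/2}$, that $\delta_1\le n^{-c/2}$, and that $\sigma\ge n^{c/2}$. Write

$$\tilde y_{ij}=\theta_{ij}+\xi_{ij}+R_{ij},\qquad \xi_{ij}=\frac{y_{ij}-A'(\theta_{ij})}{A''(\hat\theta_{ij})},\qquad R_{ij}=\varphi(\hat\theta_{ij},\theta_{ij}),$$

where $\varphi(s,\theta)=\{A'(\theta)-A'(s)\}/A''(s)-(\theta-s)$. On $\mathcal R^2$ we have $|\varphi|\le K(\theta-s)^2$ and $|\partial_\theta\varphi|\le K|\theta-s|$. By Proposition 1,

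$$R_{ij}=\tilde O_*(q^{-1}),\qquad e_{ij}-\xi_{ij}=\tilde O_*(q^{-1/2}).\tag{A.6}$$

Let $\mathcal F$ be generated by the conditioning information, $b$, all latent vectors, and all outcomes in $J'$. Both quantities in (A.6) are $\mathcal F$-measurable. Given $\mathcal F$, the $\xi_{ij}$ are independent, centered and uniformly sub-exponential.

**Part (1).** For a control sample, put $B=\mathbb E[R_iz_i^\top]$ and $R_i^\circ=R_i-\mathbb ER_i-Bz_i$. Then $\|B\|=\tilde O(q^{-1/2})$ and $\|R_i^\circ\|=\tilde O_*(q^{-1/2})$. With $F=\sigma(\Gamma_J+B)$,

$$\tilde y_i=\mathbb E\tilde y_i+\sigma^{-1}Fz_i+\xi_i+R_i^\circ,$$

and the last three terms are uncorrelated. Therefore

$$M-FF^\top=\sigma^2\big[\operatorname{Cov}(R_i^\circ)-\operatorname{diag}\{\mathbb E(e_{ij}-\xi_{ij})^2\}\big],$$

which has norm $\tilde O(\sigma^2/q)=\tilde O(\delta_1^4)$. Also $F\bar D=u_J/\sqrt q+\sigma B\bar D$, so (A.1) gives the second claim.

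**Part (2).** Let $\bar\xi$ and $\bar R$ be $\sqrt n$ times the differences of the group means of $\xi_i$ and $R_i$. Then

$$t=u+\sqrt n\,b+\bar\xi+\bar R.\tag{A.7}$$

On $J$, take $g=(\sqrt n\,b+\bar\xi)/\sqrt q$ and $h=\bar R/\sqrt q-\sigma B\bar D$. The reference sample consists of controls and is therefore independent of $b$. The bound on $g$ follows from Assumption 4, and the general bound on $h$ follows from (A.6).

Suppose that $G_0=G_1$, and compare $\mathbb E[R_{ij}\mid b]$ for a case and a control. Removing $b_j$ from the second argument of $\varphi$ changes it by $\tilde O\{(nq)^{-1/2}\}$. The two laws of $(z_i,y_{iJ'})$ have $\chi^2$-divergence at most $\exp(K\|b_{J'}\|^2)-1=\tilde O(q/n)$. By the Cauchy–Schwarz inequality and (A.6), changing the law also costs $\tilde O\{(nq)^{-1/2}\}$. Thus $\bar R_j$ has conditional mean $\tilde O(q^{-1/2})$ and conditional variance $\tilde O(q^{-2})$. Since $\bar D=O_{\mathbb P}(n^{-1/2})$, we get $\|h\|=\tilde O_{\mathbb P}(q^{-1/2})$.

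**Part (3).** For a pair in fold 0, let $\zeta$ and $\nu$ be the differences of $z_i$ and of $\xi_i+R_i^\circ$, each divided by $\sqrt2$. Then

$$\hat M_0=F\hat SF^\top+FN_1^\top+N_1F^\top+N_0 .$$

Here $\hat S=\operatorname{avg}\zeta\zeta^\top$ tends to $I_r$ in probability, $N_1=\sigma\operatorname{avg}\nu\zeta^\top$ satisfies $\mathbb E\|N_1\|_F^2\le K$, and

$$\sigma^{-2}N_0=\operatorname{avg}\big\{\nu\nu^\top-\tfrac12\operatorname{diag}(e_{ij}^2+e_{i'j}^2)\big\}.$$

Expand this average in $\xi$. The part that is quadratic in $\xi$ is conditionally centered, and has norm $O_{\mathbb P}(\sqrt{q/n})$ by Lemma A.1. The linear part is conditionally centered, and has Frobenius norm $\tilde O_{\mathbb P}(n^{-1/2})$ by (A.6). The remaining part has norm $\tilde O_{\mathbb P}(q^{-1})$. Hence $\|N_0\|=O_{\mathbb P}(\sigma)$.

Completing the square gives $\hat M_0=\tilde F\tilde F^\top+N_2$, with $\tilde F=F\hat S^{1/2}+N_1\hat S^{-1/2}$ and $\|N_2\|=O_{\mathbb P}(\sigma)$. By Weyl's inequality, the $(r+1)$th eigenvalue of $\hat M_0$ is at most $\|N_2\|$. So $\|P^\perp\tilde F\|^2\le2\|N_2\|$, which gives the first claim. The same decomposition gives $\|\hat M_0\|=\{1+o_{\mathbb P}(1)\}\sigma^2\|\Gamma_J\|^2+O_{\mathbb P}(\sigma)$, and (A.1) gives the second.

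**Part (4).** Condition also on fold 0 and on everything outside the reference sample, in an event where $\|P^\perp F\|^2\le K\sigma$. Put $M'=P^\perp MP^\perp$ and $W_k=P^\perp(\hat M_k-M)P^\perp$. The $W_k$ are independent and centered, and $\|M'\|\le K\sigma$.

For a unit vector $v$ in the range of $P^\perp$, the variable $v^\top(\tilde y_i-\tilde y_{i'})$ has bounded fourth moment, because $\sigma^{-1}\|F^\top v\|\log n\to0$. For unit vectors $v,w$, the diagonal term $\sum_jv_jw_je_{ij}^2$ has bounded second moment. Hence

$$\mathbb E(v^\top W_kw)^2\le K\sigma^4/n=K\sigma^2/q,\qquad \mathbb E\|W_kw\|^2\le K\sigma^2,$$

where the second bound follows by summing the first over a basis. Finally,

$$\hat m_k-\tau^\top M'^k\tau=\sum_{l=1}^k(M'^{\,l-1}\tau)^\top W_l\,(M'+W_{l+1})\cdots(M'+W_k)\tau .$$

By independence, each summand has $L^2$ norm at most $K\|\tau\|^2\sigma^k/\sqrt q$. Parts (1) and (2) give $\|\tau\|^2=O_{\mathbb P}(1+\Delta)$. ∎

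### A.3 Technical lemma

**Lemma A.1 (Norm of a centered Gram matrix).** *Let $\Xi\in\mathbb R^{N\times q}$ have independent, centered, uniformly sub-exponential entries, with $(\log N)^2\le q\le N$. Then $\|\Xi\|=O_*(\sqrt N)$ and $\|\Xi^\top\Xi-\mathbb E\Xi^\top\Xi\|=O_*(\sqrt{Nq})$.*

*Proof.* Let $B$ be a fixed $k\times N$ matrix. For independent centered entries with bounded fifth moments, Vershynin (2011, Theorem 1.1) gives $\mathbb E\|B\Xi\|\le K\|B\|(\sqrt k+\sqrt q)$.

For a function $f$ of independent variables, Boucheron et al. (2005, Theorem 2) give $\|(f-\mathbb Ef)_+\|_{L^l}\le K\sqrt l\,\|\sqrt{V^+}\|_{L^l}$ for $l\ge2$. Here $V^+$ is the conditional mean of $\sum_a(f-f_a')_+^2$, and $f'_a$ is obtained by resampling variable $a$. The function $f=\|B\Xi\|$ is convex and $\|B\|$-Lipschitz, so $V^+\le\|B\|^2(K+\max\xi_{ij}^2)$. Therefore $\|B\Xi\|=O_*\{\|B\|(\sqrt k+\sqrt q)\}$.

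Taking $B=I$ proves the first claim. The off-diagonal part of $\Xi^\top\Xi$ is four times the average, over subsets $T$ of columns, of the block $\Xi_T^\top\Xi_{T^c}$. Taking $B=\Xi_T^\top$ conditionally shows that each block is $O_*(\sqrt{Nq})$. By (2), the centered diagonal has Frobenius norm $O_*(\sqrt{Nq})$. ∎

## B Estimation of the inflation and inference

We use the following consequence of Proposition 2(2). If a subspace $S$ has bounded dimension and is determined by $J$, $J'$ and the reference sample, then

$$\|P_Sg\|=O_{\mathbb P}(q^{-1/2}).\tag{B.1}$$

Also $\|g\|=O_{\mathbb P}(1)$, and every $\tilde O(\delta_1^2)$ term is $o(\delta_1)$.

### B.1 Proof of Theorem 3

Write $\delta=\delta_{2r}$. The condition $\delta\le1$ implies $p\ge n^{2/3}\ge n^{1/2+c}$, so Proposition 2 applies. By its first two parts and (B.1),

$$\|\tau\|^2=\Delta+\|g\|^2+o_{\mathbb P}\{(1+\Delta)\delta\}.\tag{B.2}$$

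For feasible coefficients, put $\phi(\lambda)=\sum_k\phi_k(\lambda/\delta)^k$. Since $(\sigma/\delta)^{2r}q^{-1/2}\asymp\delta$, the objective in Step 5 equals

$$\|\phi(M')P^\perp\tau\|^2+O_{\mathbb P}\{(1+\Delta)\delta\}\tag{B.3}$$

uniformly over feasible $\phi$.

Let $\varepsilon=\|M-FF^\top\|$, so that $\varepsilon/\delta=o_{\mathbb P}(\delta)$. All eigenvalues of $M'$ are at least $-\varepsilon$, and at most $r$ exceed $\varepsilon$. For $\lambda\in\{\varepsilon,\delta\}$, let $Q_\lambda$ project onto the eigenvectors of $M'$ in the range of $P^\perp$ whose eigenvalues are at most $\lambda$. Then $I-Q_\lambda$ has rank at most $2r$, and $\|Q_\lambda F\|^2\le\lambda+\varepsilon$. Expand $\tau=F\bar D+g+h$, and apply (B.1) to the ranges of $I-Q_\lambda$ and $Q_\lambda F$. This gives

$$\|Q_\lambda\tau\|^2=\|g\|^2+O_{\mathbb P}(\delta).$$

Every feasible $\phi$ satisfies $|\phi-1|\le K\varepsilon/\delta$ on $[-\varepsilon,\varepsilon]$. Therefore

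$$\|\phi(M')P^\perp\tau\|^2\ge(1-K\varepsilon/\delta)\|Q_\varepsilon\tau\|^2 .$$

Conversely, let $\phi(\lambda)=\prod_l(1-\lambda/\lambda_l)$, where the product is over eigenvalues $\lambda_l>\delta$ of $M'$. This polynomial is feasible and is bounded in absolute value by $(1+\varepsilon/\delta)^r$ on $[-\varepsilon,\delta]$. For this choice,

$$\|\phi(M')P^\perp\tau\|^2\le(1+K\varepsilon/\delta)\|Q_\delta\tau\|^2 .$$

The minimum of (B.3) is thus $\|g\|^2+O_{\mathbb P}\{(1+\Delta)\delta\}$. Subtracting it from (B.2) completes the proof. ∎

### B.2 Proof of Theorem 6

By Proposition 2 and (B.1), up to errors $o_{\mathbb P}\{(1+\Delta)\delta_1\}$,

$$\|P\tau\|^2=\|PF\bar D\|^2,\qquad \bar D^\top F^\top P^\perp\tau=\|P^\perp F\bar D\|^2 .$$

The right sides add to $\Delta$ with the same accuracy. Parts (1) and (4) of Proposition 2 give

$$\|F^\top P^\perp\tau\|^2=\hat m_1+O_{\mathbb P}\{(1+\Delta)\delta_1^2\}.$$

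Since $\|\bar D\|\le\kappa+O_{\mathbb P}(n^{-1/2})$, the Cauchy–Schwarz inequality proves (1).

Suppose that $G_0=G_1$. Assumptions 1 and 2 bound $\|\gamma_j\|$, so $\Delta=O_{\mathbb P}(\|\Gamma\|^2/p)=O_{\mathbb P}(1)$. By (B.1) and parts (2) and (3) of Proposition 2,

$$\|F^\top P^\perp\tau\|\le\|P^\perp F\|^2\|\bar D\|+\|P^\perp F\|\,\tilde O_{\mathbb P}(q^{-1/2})=\tilde O_{\mathbb P}(\delta_1q^{-1/4}).$$

Substituting this into the preceding identities proves (2).

By Proposition 2(3), the rejection threshold is $K_\alpha\{1+o_{\mathbb P}(1)\}(\delta_1+\|\Gamma\|^2/p)$. Under the null, $\hat\Delta^+=O_{\mathbb P}(\delta_1+\|\Gamma\|^2/p)$, which gives the level. Under the alternative, part (1) and equation (1) give $\hat\Delta^+\ge\{1-o_{\mathbb P}(1)\}\Delta^*$, which gives the power. ∎

### B.3 Proof of Proposition 7

In both cases, $\Delta\le\check\Delta+o_{\mathbb P}(1+\Delta)$. The $s_j$ are bounded above and away from zero. Nothing is rejected if $\hat\omega>1$, so we work on the event $\hat\omega\le1$. Define $\omega\ge0$ by $\omega^3=\|u+\bar R\|^2/(p\min_js_j^2)$, with the norm taken over all genes. By (A.6), $\|\bar R\|^2/p=o_{\mathbb P}(1)$, and hence $\omega\le\hat\omega+o_{\mathbb P}(1)$.

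Let $p_j=2\Phi(-|t_j|/s_j)$, and let $p_j^\circ$ be the same quantity with $\sqrt n\,b_j+\bar\xi_j$ in place of $t_j$. By (A.7) and Markov's inequality, $|p_j-p_j^\circ|\le\omega$ for all but $\omega p$ genes.

Within each of the two groups of genes, the $\bar\xi_j$ are independent given the corresponding $\mathcal F$. By Proposition 1, their conditional variances are $s_j^2\{1+o_{\mathbb P}(1)\}$ uniformly in $j$. Apply the Berry–Esseen theorem, Chebyshev's inequality and monotonicity in $x$. For any set of genes determined by $b$, the number with $p_j^\circ\le x$ is then within $o_{\mathbb P}(p)$ of its expectation under standard normal errors, uniformly in $x$.

It follows that at most $p\{x+2\omega+o_{\mathbb P}(1)\}$ null genes have $p_j\le x$, uniformly in $x\ge0$. If the procedure makes $k\ge1$ rejections, each rejected gene has $p_j\le\alpha k/p-2\hat\omega-\eta$. The number of false rejections is therefore at most $\alpha k-p\eta+o_{\mathbb P}(p)$. This proves (1).

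For (2), let $\beta(x)$ be the power of a two-sided level-$x$ normal test at the shift $c_0/\bar s$, where $\bar s$ is a constant upper bound for the $s_j$. Since $\beta(x)/x\to\infty$ as $x\to0$, we can fix $x$ with $c_0\beta(x/2)>4x/\alpha$. Take $\eta_0=x/4$, and take $\Delta_1$ small enough that $\hat\omega\le x/4$. Then at least $3xp/\alpha$ genes have $\tilde p_j\le2x$, and all of them are rejected. ∎

## C Proof of Theorem 4

The notation in this appendix is local.

### C.1 Preparatory definitions

Let every intercept equal a fixed interior point $a$ of $\mathcal R$. Rescaling $y$ multiplies $\Delta$ by a constant, so we may assume $A''(a)=1$. Put

$$\bar A(s)=A(a+s)-A(a)-A'(a)s,\quad N=3n,\quad \vartheta=(p/n)^{1/2},\quad \epsilon=\vartheta^2,\quad \ell=n^{c/20}.$$

Note that $\vartheta\ell^6\to0$. Let $E=Y-A'(a)\in\mathbb R^{N\times p}$, and define

$$t=n^{-1/2}E^\top x,\qquad H=(E^\top E-NI_p)/n .$$

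A *configuration* consists of nonnegative numbers $(\lambda_l,\rho_l)_{l=0}^L$ with $\lambda_0=0$. All estimates below are uniform over bounded sets of configurations.

Let $\omega$ collect vectors $g_0,\dots,g_L\in\mathbb R^p$ and $w_1,\dots,w_L\in\mathbb R^N$. Its coordinates are independent standard normal variables conditioned to lie in $[-\ell,\ell]$. The natural parameter matrix is $a+\Theta$, where

$$\sqrt n\,\Theta=x\Big(\sum_{l=0}^L\sqrt{\rho_l}\,g_l\Big)^\top+\sum_{l=1}^L\sqrt{\lambda_l}\,w_lg_l^\top .\tag{C.1}$$

Let $\mathsf P$ be the resulting marginal law of $Y$, and let $\mathsf P_\emptyset$ be its law when $\Theta=0$.

Deleting genes cannot increase total variation distance, and the claimed bound is $o(1)$ at $p=\lceil n^{1/4}\rceil$. In bounding the distance we may therefore assume $p\ge n^{1/4}$.

Given $\omega$, the likelihood ratio with respect to $\mathsf P_\emptyset$ is $\exp\{\langle E,\Theta\rangle-\sum_{ij}\bar A(\Theta_{ij})\}$. We approximate the last sum by the quadratic polynomial

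$$T(\omega)=\frac12\Big\|\sum_{l=0}^L\sqrt{\rho_l}\,g_l\Big\|^2+\sum_{l=1}^L\Big\{\epsilon\sqrt{\lambda_l\rho_l}\,x^\top w_l+\frac{3\lambda_l}2\|g_l\|^2+\frac{\epsilon\lambda_l}2(\|w_l\|^2-N)\Big\}.$$

With $\phi$ the untruncated standard normal density, define

$$f(Y)=\int\exp\{\langle E,\Theta\rangle-T(\omega)\}\,\phi(\omega)\,d\omega .\tag{C.2}$$

Fix $k_0$ such that $p\vartheta^{k_0/2}\to0$. Let $\mathcal Y$ be the set of data matrices satisfying

$$\|H\|\le\vartheta^{1/2},\qquad \|t\|^2\le K_0p,\qquad \max_{0\le k\le k_0}\big(\|H^kt\|_\infty+n^{-1/2}\|EH^kt\|_\infty\big)\le\ell^{1/2}.$$

This set does not depend on the configuration. For large $K_0$, Lemma C.1 gives $\mathsf P(\mathcal Y)\to1$. For the second condition use $\operatorname{Var}\|t\|^2=O(p)$, and for the others use Markov's inequality with high moments. Finally, let

$$\mathcal G=\{\omega:\|\omega\|_\infty\le\ell,\ \max_l\|g_l\|^2\le K_1p\},$$

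where $K_1$ is large relative to $K_0$.

### C.2 Proof of the theorem

**Part (1) The Gaussian integral.** Fix $Y\in\mathcal Y$. The integrand of (C.2) is the exponential of a quadratic polynomial in $\omega$. Given $g$, it makes $w_l$ normal with precision $(1+\epsilon\lambda_l)I$ and mean

$$\big(\sqrt{\lambda_l/n}\,Eg_l-\epsilon\sqrt{\lambda_l\rho_l}\,x\big)/(1+\epsilon\lambda_l).\tag{C.3}$$

Integrate out the $w_l$, and express $g_0,\dots,g_L$ in an eigenbasis of $H$. The integral factorizes over eigenvectors. For an eigenvector with eigenvalue $s$, the $L+1$ coordinates have precision matrix

$$\Omega(s)=\operatorname{diag}\Big\{\frac{d(\lambda_l,s)}{1+\epsilon\lambda_l}\Big\}+\sqrt\rho\sqrt\rho^{\,\top},\qquad d(\lambda,s)=1+(\epsilon-s)\lambda+3\epsilon\lambda^2 .$$

Their linear coefficient is the corresponding coordinate of $t$ times the vector $\mu$ with entries $\mu_l=\sqrt{\rho_l}/(1+\epsilon\lambda_l)$. On a fixed complex disc $|s|\le s_0$, the real part of $\Omega(s)$ is at least $I/2$. Hence the integral is finite, and

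$$\log f(Y)=\text{const}+\tfrac12t^\top\psi(H)t-\tfrac12\operatorname{tr}\chi(H),\tag{C.4}$$

where $\psi=\mu^\top\Omega^{-1}\mu$, $\chi=\log\det\Omega$, and the constant does not depend on $Y$. By the formulas for a rank-one update,

$$\psi=I_{-1}-\frac{I_0^2}{1+I_1},\qquad e^\chi=(1+I_1)\prod_l\frac{d(\lambda_l,s)}{1+\epsilon\lambda_l},\qquad I_k(s)=\sum_{l=0}^L\rho_l\frac{(1+\epsilon\lambda_l)^k}{d(\lambda_l,s)}.\tag{C.5}$$

Normalize the integrand to a Gaussian probability measure. Under this measure, the mean of $g_l$ is $\varphi_l(H)t$, where $\varphi=\Omega^{-1}\mu$ is analytic and bounded on the disc. Expand $\varphi_l$ to order $k_0$, and use (C.3) and the definition of $\mathcal Y$. Every coordinate of $\omega$ then has mean $O(\ell^{1/2})$ and bounded variance. Each $g_l$ has mean of norm $O(\sqrt p)$ and covariance at most $2I$. So this measure gives $\mathcal G$ probability $1-o(1)$, uniformly over $Y\in\mathcal Y$.

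**Part (2) Approximation of the marginal law.** Put $\Upsilon=\sum_{ij}\bar A(\Theta_{ij})-T$. By Part (1), restricting (C.2) to $\mathcal G$ changes it by a factor $1+o(1)$. Thus, uniformly on $\mathcal Y$,

$$f(Y)\,\mathsf P_\emptyset(dY)=\{1+o(1)\}\,\mathbb E[e^\Upsilon\mathbf 1_{\mathcal G}\mid Y]\,\mathsf P(dY),$$

where the expectation is under the model (C.1). Let $\mathsf Q$ be the probability measure proportional to $f\mathbf 1_{\mathcal Y}\mathsf P_\emptyset$. Lemma C.2 and $\mathsf P(\mathcal Y)\to1$ give

$$\|d\mathsf Q/d\mathsf P-1\|_{L^2(\mathsf P)}\to0 .\tag{C.6}$$

**Part (3) The hypotheses.** Put $\lambda_1=2\Delta_0/\kappa^2$, and put $\lambda_l=l\Lambda\lambda_1$ for $l\ge2$, where $\Lambda$ is a large constant. The divided difference weights

$$v_l=\prod_{k\ne l}(\lambda_k-\lambda_l)^{-1},\qquad 0\le l\le L,$$

have sign $(-1)^l$, and $\sum_lv_l\lambda_l^k=0$ for $0\le k<L$.

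Let $\rho^0$ and $\rho^1$ be the positive and negative parts of $v$, scaled to have total mass $\Delta_0$ each. For $l\ge2$ we have $|v_l/v_0|=O(1/\Lambda)$. Choose $\Lambda$ so that $\sum_{l\ge1}\rho_l^0\le\pi\Delta_0/2$.

Configuration 0 has masses $\rho^0$, with the odd-indexed $\lambda_l$ replaced by zero. Configuration 1 has masses $\rho^1$, with the even-indexed $\lambda_l$ replaced by zero. Each has at most $r$ nonzero $\lambda_l$. Equation (C.1) is then the model of Section 2 with $b=\sqrt{\rho_0/n}\,g_0$. For each nonzero $\lambda_l$, it has a loading column $\sqrt{\lambda_l/n}\,g_l$ and a latent column $\sqrt{\rho_l/\lambda_l}\,x+w_l$. Thus $\|D\|^2\le\Delta_0/\lambda_1=\kappa^2/2$. If there are fewer than $r$ columns, add balanced factors with zero loadings.

Condition further on two events. The first is $\|\omega\|_\infty\le(\log n)^{2/3}$. The second is that the Gram matrix of $g_1,\dots,g_L$ is within $p/2$ of $pI$. Both have probability tending to one, so the law of the data changes by $o(1)$ in total variation. The rows of the latent matrix remain independent, and $b$ remains independent of the loadings and factors.

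After rescaling $z$ by $1+o(1)$ to restore unit variance, Assumptions 1–4 hold for large $n$. These are the priors $\Pi_0$ and $\Pi_1$. By the law of large numbers, $\Delta$ and $\Delta^*$ equal $\sum_{l\ge1}\rho_l+o_{\mathbb P}(\Delta_0)$. This proves claims (1) and (2).

**Part (4) A path between the hypotheses.** Join the configurations by three linear segments, each traversed in unit time.

1. Raise the odd-indexed $\lambda_l$ from zero to their values in Part (3).
2. Move the masses from $\rho^0$ to $\rho^1$.
3. Lower the even-indexed $\lambda_l$ to zero.

A dot denotes differentiation along the path. Let $S$ be the derivative of $\log f$. The density of $\mathsf Q$ has logarithmic derivative $S-\mathbb E_{\mathsf Q}S$, so

$$\operatorname{TV}(\mathsf Q_0,\mathsf Q_1)\le\int_{\rm path}\ \inf_{\varsigma\in\mathbb R}\mathbb E_{\mathsf Q}|S-\varsigma| .\tag{C.7}$$

By (C.5), $\dot\psi$ and $\dot\chi$ are analytic and bounded on $|s|\le s_0$. Write $\dot\psi_k$ and $\dot\chi_k$ for their Taylor coefficients. By (C.4), uniformly on $\mathcal Y$,

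$$2S=\text{const}+\sum_{k=0}^{k_0}\big(\dot\psi_k\,t^\top H^kt-\dot\chi_k\operatorname{tr}H^k\big)+o(1).$$

By (C.6), the Cauchy–Schwarz inequality and Lemma C.1, the integrand of (C.7) is at most

$$K\sqrt p\sum_{k=0}^{k_0}|\dot\psi_k|\,\vartheta^k+o(1).\tag{C.8}$$

On the first and third segments, only nodes of mass zero move, so $\dot\psi=0$.

On the second segment, fix a complex $s$ with $|s|\le\vartheta$. For $k\in\{-1,0,1\}$, the function $\lambda\mapsto(1+\epsilon\lambda)^k/d(\lambda,s)$ is analytic and bounded on $|\lambda|\le1/(4\vartheta)$. The nodes are $O(\Delta_0)$, so at each node this function differs from its Taylor polynomial of degree $L-1$ by $O\{(\Delta_0\vartheta)^L\}$. The weights $\dot\rho=\rho^1-\rho^0$ annihilate that polynomial, and their absolute values sum to $2\Delta_0$. Thus $\dot I_k(s)$, and hence $\dot\psi(s)$, is $O(\Delta_0^{L+1}\vartheta^L)$.

Cauchy's estimate now gives $|\dot\psi_k|\vartheta^k\le K\Delta_0^{L+1}\vartheta^L$ for every $k$. By (C.6)–(C.8),

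$$\operatorname{TV}(\mathsf P_0,\mathsf P_1)\le K\Delta_0^{L+1}\sqrt p\,(p/n)^{L/2}+o(1)=K(\Delta_0/\delta_L)^{L+1}+o(1).\qquad∎$$

### C.3 Technical lemmas

**Lemma C.1 (Fluctuations of spectral moments).** *Under $\mathsf P$, for each fixed $k\ge0$ and uniformly in $i,j$,*

$$\|H\|=O_*(\vartheta),\qquad (H^kt)_j=O_*(\vartheta^k),\qquad n^{-1/2}(EH^kt)_i=O_*(\vartheta^{k+1}),$$

$$\operatorname{Var}(t^\top H^kt)=O(p\vartheta^{2k}),\qquad \operatorname{Var}(\operatorname{tr}H^k)=o(1).$$

*Proof.* Write $E=\mathcal M+\Xi$, where $\mathcal M=\mathbb E[E\mid\omega]$. Then $|\mathcal M_{ij}|\le K|\Theta_{ij}|=O_*(n^{-1/2})$, so every row and column of $\mathcal M$ has norm $O_*(1)$. Given $\omega$, the entries of $\Xi$ are independent, centered and sub-exponential, with variances $1+O(\ell^2/\sqrt n)$.

Both $\|\mathcal M\|_F^2$ and $\|\mathcal M^\top\Xi\|_F$ are $O_*(p)$, and $\ell^2/\sqrt n\le\vartheta$. Lemma A.1 therefore gives $\|H\|=O_*(\vartheta)$. Also $\|E\|=O_*(\sqrt n)$, $t_j=O_*(1)$ and $\|t\|=O_*(\sqrt p)$.

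Since $g$ and $w$ are independent, any square integrable $X$ satisfies $\operatorname{Var}\mathbb E(X\mid g)+\operatorname{Var}\mathbb E(X\mid w)\le\operatorname{Var}X$. Equivalently, $\operatorname{Var}X\le\mathbb E\operatorname{Var}(X\mid w)+\mathbb E\operatorname{Var}(X\mid g)$. The columns of $E$ are independent given $w$, and its rows are independent given $g$. For a function $X$ of $E$, the Efron–Stein inequality thus yields

$$\operatorname{Var}X\le\sum_{j=1}^p\mathbb E(X-X_{-j})^2+\sum_{i=1}^N\mathbb E(X-X_{(i)})^2,\tag{C.9}$$

for any functions $X_{-j}$ not involving column $j$ and $X_{(i)}$ not involving row $i$.

**Part (1) Deleting a column.** Let the subscript $-j$ denote deletion of gene $j$, and let $E_j$ be its column. Put $\alpha_0=t_j$ and, for $l\ge1$,

$$\alpha_l=n^{-1}E_j^\top E_{-j}H_{-j}^{l-1}t_{-j}.$$

Conditioning on $\omega$ and $E_{-j}$ and using (2) gives $\alpha_l=O_*(\vartheta^l)$. Expand the matrix products as sums over sequences of indices, and split each sequence at its first and last visits to $j$. This gives

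$$(H^kt)_j=\sum_{l\le k}(H^{k-l})_{jj}\,\alpha_l,\qquad t^\top H^kt-t_{-j}^\top H_{-j}^kt_{-j}=\sum_{l+l'\le k}\alpha_l\,(H^{k-l-l'})_{jj}\,\alpha_{l'} .$$

Both expressions are $O_*(\vartheta^k)$.

**Part (2) Deleting a row.** Let $v$ be row $i$ of $E/\sqrt n$. Write $H=H_{(i)}+vv^\top$ and $t=t_{(i)}+x_iv$. Then $\|v\|=O_*(\vartheta)$, and conditional independence with (2) gives

$$v^\top H_{(i)}^lt_{(i)}=O_*(\vartheta^{l+1}),\qquad v^\top H_{(i)}^lv=O_*(\vartheta^{l+2}).$$

Expanding in $v$ shows that both $v^\top H^kt$ and $t^\top H^kt-t_{(i)}^\top H_{(i)}^kt_{(i)}$ are $O_*(\vartheta^{k+1})$. By (C.9),

$$\operatorname{Var}(t^\top H^kt)=O(p\vartheta^{2k}+N\vartheta^{2k+2})=O(p\vartheta^{2k}).$$

**Part (3) Traces.** It suffices to treat $\operatorname{tr}(E^\top E/n)^k=\operatorname{tr}(EE^\top/n)^k$ for $k\ge1$. Let $v$ be a row or a column of $E/\sqrt n$, of dimension $n'\in\{p,N\}$. Write the corresponding Gram matrix as $B+vv^\top$, so that $\|B\|=O_*(1)$.

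The difference $\operatorname{tr}(B+vv^\top)^k-\operatorname{tr}B^k$ is a fixed polynomial in the quantities $v^\top B^lv$, $l<k$, each of which is $O_*(1)$. By (2) and the bounds on the conditional means and variances,

$$v^\top B^lv-n^{-1}\operatorname{tr}B^l=O_*(\ell^2\sqrt{n'}/n).$$

So the trace is within $O_*(\ell^2\sqrt{n'}/n)$ of a function of $B$. There are $Np/n'$ vectors of each kind, and (C.9) bounds the variance by $K\ell^4\vartheta^2\to0$. ∎

**Lemma C.2 (Quadratic approximation of the log-partition term).** $\mathbb E(e^\Upsilon\mathbf 1_{\mathcal G}-1)^2\to0$.

*Proof.* Since $\max|\Theta_{ij}|\le K\ell^2/\sqrt n$, Taylor's theorem gives

$$\Upsilon=\Upsilon_1+\Upsilon_2+O(\epsilon\ell^8),\qquad \Upsilon_1=\tfrac12\|\Theta\|_F^2-T,\qquad \Upsilon_2=\tfrac16A'''(a)\sum_{ij}\Theta_{ij}^3 .$$

Fix $s\in\mathbb R$. Given $w$, the variable $\Upsilon_2$ is a sum over genes of independent symmetric terms bounded by $K\ell^6/\sqrt n$. Hoeffding's lemma gives $\mathbb Ee^{s\Upsilon_2}\le\exp(Ks^2\epsilon\ell^{12})\to1$.

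Next put $U_{lk}=g_l^\top g_k-p\mathbf 1\{l=k\}$ and $U=\max_{l,k}|U_{lk}|$. Direct expansion gives

$$n\Upsilon_1=\sum_{l\ge1,\,k\ge0}\sqrt{\lambda_l\rho_k}\,U_{lk}\,x^\top w_l+\frac12\sum_{l,k\ge1}\sqrt{\lambda_l\lambda_k}\,U_{lk}\big(w_l^\top w_k-N\mathbf 1\{l=k\}\big).$$

The prior density is at most $1+o(1)$ times the untruncated normal density, so we may bound exponential moments under the latter. On $\mathcal G$ we have $U\le Kp$. Given such a $g$, the variable $\Upsilon_1$ is a sum of $N$ independent centered terms with sub-exponential norm $O(U/n)=o(1)$. Hence

$$\mathbb E(e^{s\Upsilon_1}\mid g)\le\exp(Ks^2\epsilon\,U^2/p).$$

By Bernstein's inequality, $p^{-1/2}U\mathbf 1\{U\le Kp\}$ is sub-Gaussian with a bounded constant. Since $\epsilon\to0$, it follows that $\limsup\mathbb Ee^{s\Upsilon_1}\mathbf 1_{\mathcal G}\le1$.

By the Cauchy–Schwarz inequality, $\limsup\mathbb Ee^{s\Upsilon}\mathbf 1_{\mathcal G}\le1$ for every fixed $s$. The case $s=-1$ and $\mathbb P(\mathcal G)\to1$ give

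$$\mathbb Ee^\Upsilon\mathbf 1_{\mathcal G}\ge\frac{\mathbb P(\mathcal G)^2}{\mathbb Ee^{-\Upsilon}\mathbf 1_{\mathcal G}}\ge1-o(1).$$

Combining this with the case $s=2$ proves the lemma. ∎
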